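# The Limits of Factor Profiling: A Sharp Threshold for Variable Selection under Bounded Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor profiling (Wang, 2012, FP) protects ultra high dimensional variable selection against endogeneity by projecting the latent factors out of the response. We determine how much this projection loses. Our model is Gaussian, with $n$ observations, $p$ predictors, $d=o(n)$ factors, a common idiosyncratic variance, and boundedly many relevant predictors. We assume $n^{\hbar}\le\log p=o(n)$ for some $\hbar>0$, and that all scales are polynomial in $n$. For Gaussian loadings, we give an explicit information quantity that depends on a bound for the endogeneity. Every selector fails when this quantity is below $\log p$. A single procedure, which knows only a bound on the model size, succeeds when it is above $\log p$, provided that the standardized profiled signal grows faster than $\log n$. Both statements hold with arbitrarily small relative margins. For fixed $d$, the discarded part of the response does not change the threshold. For $d$ of order $\log p$, it can lower the required signal by a power of $n$, even when the endogeneity is comparable to the signal. The protection of FP is retained, since the procedure controls false selections however large the endogeneity is.

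**KEY WORDS:** Endogeneity; Factor Profiling; Familywise Error; Minimax Lower Bound; Selection Consistency; Sharp Threshold

## 1. INTRODUCTION

Wang (2012) studied a sparse linear regression whose predictors and error share latent factors. His method estimates the factors by principal components, removes them from both sides of the regression, and screens the residual predictors. With a fixed number of factors, it estimates all coefficients at the uniform rate $\sqrt{\log p/n}$ despite the endogeneity. He noted that the profiling step ignores the response, and proposed supervised profiling as a topic for research.

Factor adjustment has since been combined with penalized regression (Fan et al., 2020); see also Kneip and Sarda (2011). Spectral deconfounding shrinks the leading components instead of deleting them (Ćevid et al., 2020; Guo et al., 2022), and has been extended to nonlinear models with weaker factors (Wang and Shah, 2025). The benchmark in this literature is the usual sparse regression rate on a well conditioned design. The factor part of the response is treated as a nuisance.

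That part is contaminated, but it is informative. It contains a linear combination of the loadings of the relevant predictors. With enough factors, this combination helps to identify those predictors. We ask how much of this information survives endogeneity of a given size, and whether it can be used safely when that size is unknown.

To describe the answer, suppose that the noise variance is one and the idiosyncratic variance is $\tau^2$. Let the nonzero coefficients have size at least $\mu$, and let the endogeneity coefficient have norm at most $a$. Any consistent method that sees only the profiled response needs $n\tau^2\mu^2\ge(2-o(1))\log p$ (Theorem 1). Under the assumptions in the abstract, Theorems 2 and 4 give the threshold for unrestricted methods. For example, take $\tau$ fixed, $d/\log p\to\infty$, and loadings distributed as $N(0,I/d)$. If the endogeneity may depend on the loadings, the threshold is
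$$n\{\tau^2\mu^2+(\mu-a)_+^2\}=2\log p.$$
Thus, in this example, profiling is wasteful until the endogeneity is as large as one coefficient. Theorem 3 settles the question of safety for arbitrary nondegenerate loadings. Any selector of at most $n/2$ variables can be calibrated to control false selections under unbounded endogeneity. If $n\tau^2\mu^2\to\infty$, this lowers its probability of exact selection by only $o(1)$.

Several ingredients come from earlier work. Sharp thresholds for independent designs with exogenous errors were obtained from channel coding by Jin et al. (2011); see also Aksoylar et al. (2017). Our formula at $a=0$ is a parallel-channel version of the one in Jin et al. (2011), and our main concern is $a>0$. The scalar functions in our threshold are capacities of jammed Gaussian channels (Hughes and Narayan, 1988; Médard, 1997). The strategy of cancelling part of a signal and adding noise goes back at least to Başar (1983), and list decoding is a standard response to an informed jammer. Here the codebook is a correlated design, its gains are unknown, and the list must be reduced to one model.

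Screening with a confounded statistic and testing with an unconfounded one is used in genetics (Van Steen et al., 2005; see also Roy et al., 2022). Validity after screening can also be obtained by holding out observations (Wasserman and Roeder, 2009). Our calibration holds out none, and follows the ideas of selective inference and conditional calibration (Fithian et al., 2014; Fithian and Lei, 2022). To our knowledge, no earlier work determines the selection threshold as a function of the endogeneity, or attains it without knowing the endogeneity.

Section 2 gives the lower bounds and Section 3 constructs the matching procedure. Section 4 evaluates the threshold in three examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. LOWER BOUND THEORY

### 2.1. Model and Notations

We observe $\mathbb Y\in\mathbb R^n$ and $\mathbb X=(\mathbb X_1,\dots,\mathbb X_p)\in\mathbb R^{n\times p}$, where
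$$\mathbb X=\mathbb ZB^\top+\widetilde{\mathbb X},\qquad \mathbb Y=\mathbb X\theta+\mathbb Z\alpha+\varepsilon. \tag{2.1}$$
The entries of $\mathbb Z\in\mathbb R^{n\times d}$ and $\varepsilon$ are $N(0,1)$, and those of $\widetilde{\mathbb X}$ are $N(0,\tau^2)$. They are independent of each other and of the loading matrix $B=(\beta_1,\dots,\beta_p)^\top$. The vector $\alpha$ measures the endogeneity. The unit noise variance only fixes the scale, since the procedure of Section 3.2 is invariant to rescaling $\mathbb Y$.

Appendix A lists three conditions. Condition (A1) concerns dimensions and scales. Under (A2), the $\beta_j$ are independent $N(0,\Lambda)$ vectors with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Under (A3), $B$ is fixed and nondegenerate.

Write $\mathcal M_T=\{j:\theta_j\ne0\}$. Let $\Theta(\mu)$ contain the vectors with $|\mathcal M_T|\le s$, with $|\theta_j|\ge\mu$ on $\mathcal M_T$, and with $\|\theta\|\le n^{C_0}$. Define the standardized profiled signal and its truncation by
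$$\Delta=\sqrt n\,\tau\mu,\qquad \Delta_*=\min(\Delta,\sqrt n).$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $Q(\mathbb Z)$ is the projection onto the orthogonal complement of the columns of $\mathbb Z$.

We consider two kinds of endogeneity, indexed by $\kappa\in\{0,1\}$. For $\kappa=0$, $\alpha$ is a constant vector. For $\kappa=1$, it may be any measurable function of $B$, so that it can hide a relevant predictor or imitate an irrelevant one. The risk of a selector $\widehat{\mathcal M}$ is
$$\mathcal R_\kappa(\widehat{\mathcal M})=\sup_{\theta\in\Theta(\mu)}\ \sup_{\|\alpha\|\le a}P(\widehat{\mathcal M}\ne\mathcal M_T),$$
where the probability includes the draw of $B$ when $B$ is random.

### 2.2. The Limit of Profiled Selectors

Call a selector *profiled* if it depends on $\mathbb Y$ only through $Q\mathbb Y$. Here $Q$ is either $Q(\mathbb Z)$ or the projection that removes the leading $d'\ge d$ eigenvectors of $\mathbb X\mathbb X^\top$. It may use $\mathbb X$ in any way. With a correctly specified factor dimension, this class contains both screening methods of Wang (2012), and every penalized regression on the profiled data.

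**Theorem 1.** *For any loading matrix and any profiled selector, there is a $j$ such that, under $\theta=\mu e_j$ and $\alpha=0$,*
$$P(\widehat{\mathcal M}\ne\mathcal M_T)\ge1-\frac{\Delta^2/2+\log2}{\log p}.$$

This simple bound, proved in Appendix C, is our point of comparison. It holds even when the factors are known and the error is exogenous.

### 2.3. The Limit of All Selectors

For $P,N\ge0$, define
$$h_\kappa(P,N)=\min_{0\le x\le\kappa\sqrt N}\frac{(\sqrt P-x)_+^2}{1+N-x^2},\qquad \psi_\kappa=\log(1+h_\kappa). \tag{2.2}$$
Here $P$ and $N$ are the powers of the signal and of the endogeneity in one factor direction. An amplitude $x$ of the endogeneity cancels signal, and the remainder acts as noise. Explicitly, $\psi_0(P,N)=\log\{1+P/(1+N)\}$, and
$$\psi_1(P,N)=\begin{cases}0,&P\le N,\\ \log\{1+(\sqrt P-\sqrt N)^2\},&P>N,\ PN\le(1+N)^2,\\ \log\{P/(1+N)\},&PN>(1+N)^2.\end{cases} \tag{2.3}$$
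The least favorable division of the endogeneity among the factors gives
$$\Psi_\kappa(\ell,a)=\min\Big\{\sum_{k=1}^d\psi_\kappa(n\ell\mu^2\lambda_k,N_k):\ N_k\ge0,\ \sum_kN_k\le na^2\Big\}.$$
Our information quantity is
$$\mathcal I_\kappa(a)=\frac{\Delta^2}2+\min_{1\le\ell\le s}\frac{\Psi_\kappa(\ell,a)}{2\ell}. \tag{2.4}$$
Profiling keeps the first term and discards the second. For $\Lambda=I/d$, the convexity in Lemma L1 gives
$$\Psi_\kappa(\ell,a)=d\,\psi_\kappa(n\ell\mu^2/d,\ na^2/d). \tag{2.5}$$

**Theorem 2.** *Assume (A1), and suppose that $\mathcal I_\kappa((1-\eta)a)\le(1-\eta)\log p$ for a fixed $\eta\in(0,1)$. Suppose also that one of the following holds.*

*(i) The loadings satisfy (A2), and $\kappa\in\{0,1\}$.*

*(ii) $B$ is any fixed matrix with $\max_j\|\beta_j\|\le1$, $\kappa=1$, and $\mathcal I_1$ is computed with $\Lambda=I/d$.*

*Then $\mathcal R_\kappa(\widehat{\mathcal M})\to1$ for every selector, even one that is given $B$ and $\mathbb Z$.*

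The proof is in Appendix D. Part (i) is matched by Theorem 4. Where that theorem applies, part (ii) shows that no loading matrix with rows in the unit ball has a lower threshold than the isotropic Gaussian one.

## 3. SUPERVISED VARIABLE SELECTION

Our procedure uses the whole response to propose a list of models. It then uses profiled tests to remove irrelevant predictors. We present the second stage first, because it applies to any list.

Both stages use a pilot set $\mathcal P$ of $\lceil\sqrt p\,\rceil$ predictors, drawn uniformly without replacement. Pilot predictors are never selected. Let $(\hat\omega_k,\hat V_k)$ be the eigenvalues, in decreasing order, and the eigenvectors of
$$\widehat\Omega=|\mathcal P|^{-1}\sum_{j\in\mathcal P}\mathbb X_j\mathbb X_j^\top .$$
Put $\hat d=\#\{k:\hat\omega_k>(1+p^{-1/10})\hat\omega_n\}$. If $\hat d>n/4$, which has vanishing probability, we select nothing.

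### 3.1. Profiled Calibration

Let $\mathcal C$ be any list of models computed from the data, each with at most $n/2$ predictors. Write $m(\mathcal C)=\sum_{\mathcal M\in\mathcal C}|\mathcal M|$, and fix a level $\delta\in(0,1)$. For a model $\mathcal M$ and $j\in\mathcal M\setminus\mathcal P$, proceed as follows.

**Step (1)** (*Testing*). Let $\mathcal S$ be the orthogonal complement of $\hat V_1,\dots,\hat V_{\hat d}$ and $\{\mathbb X_i:i\in\mathcal M\setminus\{j\}\}$, and let $\nu=\dim\mathcal S$. Let $x$ and $y$ be the projections of $\mathbb X_j$ and $\mathbb Y$ onto $\mathcal S$. Write
$$x=\|x\|\{\rho\,y/\|y\|+\sqrt{1-\rho^2}\,v\}, \tag{3.1}$$
where $v\in\mathcal S$ is a unit vector orthogonal to $y$. Let $F$ be the law on $[-1,1]$ with density proportional to $(1-t^2)^{(\nu-3)/2}$. The profiled $t$-test has $p$-value $\pi(j,\mathcal M)=F\{t:|t|\ge|\rho|\}$.

**Step (2)** (*Weighting*). Let $\mathcal C_t$ be the list obtained when $\rho$ is replaced by $t$ in (3.1), with the rest of the data unchanged. Put
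$$q(j,\mathcal M)=\int\frac{1\{\mathcal M\in\mathcal C_t\}}{m(\mathcal C_t)}\,dF(t),\qquad 0/0=0.$$

**Step (3)** (*Selection*). Include $j$ in $\widehat{\mathcal M}$ if $\pi(j,\mathcal M)\le\delta q(j,\mathcal M)$ for some $\mathcal M\in\mathcal C$ containing $j$.

**Theorem 3.** *Assume (A1) and (A3). The following statements hold uniformly over $B$ and over the rule that produces $\mathcal C$.*

*(i) Uniformly over all $\theta\in\mathbb R^p$ and $\alpha\in\mathbb R^d$, we have $P(\widehat{\mathcal M}\not\subset\mathcal M_T)\le\delta+o(1)$.*

*(ii) Let $\Delta\to\infty$, $\bar m\ge1$, and $\log(\bar m/\delta)=o(\Delta_*)$. Uniformly over $\theta\in\Theta(\mu)$ and $\|\alpha\|\le n^{C_0}$,*
$$P\{\mathcal M_T\in\mathcal C,\ m(\mathcal C)\le\bar m,\ \mathcal M_T\not\subset\widehat{\mathcal M}\}\to0.$$

See Appendix E for the proof. For a single selector $\overline{\mathcal M}$, take $\mathcal C=\{\overline{\mathcal M}\}$, $\bar m=s$, and $\delta\to0$ slowly. Then
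$$P(\widehat{\mathcal M}=\mathcal M_T)\ge P(\overline{\mathcal M}=\mathcal M_T)-o(1).$$
Hence protection against arbitrary endogeneity requires only $\Delta\to\infty$, whereas profiled selection requires $\Delta^2\ge(2-o(1))\log p$.

The requirement $\Delta\to\infty$ cannot be removed. The parameters $(\theta,\alpha)=(\mu e_1,0)$ and $(0,\mu\beta_1)$ are at Kullback–Leibler divergence $\Delta^2/2$ when $\mathbb Z$ is observed. The probabilities of missing predictor 1 under the first and selecting it under the second therefore sum to at least $e^{-\Delta^2/2}/2$ (Tsybakov, 2009, Lemma 2.6).

### 3.2. A Banded Information Criterion

We do not know which factor directions are contaminated, or by how much. We therefore fit a separate regression, with its own residual variance, in each part of the spectrum.

Band $0$ consists of the indices $k>\hat d$. Group the indices $k\le\hat d$ into bands by the value of $\lfloor\log n\cdot\log\hat\omega_k\rfloor$. Let $k_b$ be the size of band $b$, and discard every band with $k_b<\log^3n$. Let $W_b$ be the matrix with rows $\hat\omega_k^{-1/2}\hat V_k^\top$ for $k$ in band $b$.

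Let $\mathrm{RSS}_b(\mathcal M)$ be the residual sum of squares from regressing $W_b\mathbb Y$ on $\{W_b\mathbb X_j:j\in\mathcal M\}$. Put $R_b(\mathcal M)=\mathrm{RSS}_b(\mathcal M)+\|W_b\mathbb Y\|^2/p$, and define
$$\mathrm{BIC}(\mathcal M)=\sum_b(k_b-s-1)\log R_b(\mathcal M)+2|\mathcal M|(\log p+\log^4n). \tag{3.2}$$

Minimizing (3.2) would be unsafe, because $\alpha$ can imitate an irrelevant predictor. Instead, let $\mathcal C$ contain every model that avoids $\mathcal P$, has at most $s$ predictors, and has a strictly smaller BIC than each of its proper subsets. Let $\widehat{\mathcal M}^*$ be the result of calibrating this list with $\delta=1/n$. The only input besides the data is $s$.

**Theorem 4.** *Assume (A1), (A2), and $\Delta/\log n\to\infty$. If $\mathcal I_\kappa((1+\eta)a)\ge(1+\eta)\log p$ for a fixed $\eta\in(0,1)$ and $\kappa\in\{0,1\}$, then $\mathcal R_\kappa(\widehat{\mathcal M}^*)\to0$.*

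The proof is in Appendix F. Thus one procedure attains the bound of Theorem 2(i) without knowing $a$, $\kappa$, $\mu$, $\tau$, $d$, or $\Lambda$. If the endogeneity exceeds $a$, the procedure may miss relevant predictors. By Theorem 3(i), its probability of selecting an irrelevant one still tends to zero.

## 4. EXAMPLES

We assume (A1) and (A2) throughout this section. Thresholds are understood with the margins in Theorems 2 and 4.

*Example 1 (No improvement).* If $d=o(\log p/\log n)$, then $\Psi_\kappa=O(d\log n)=o(\log p)$. The threshold is $\Delta^2=2\log p$, the value in Theorem 1. In particular, with the fixed factor dimension of Wang (2012), no supervised method can improve this constant. The same threshold holds for every $d$ when $\kappa=1$ and $a\ge(1+\eta)\mu(\mathrm{tr}\,\Lambda)^{1/2}$. To see this, take $\ell=1$ and $N_k=n\mu^2\lambda_k$, which makes $\Psi_1$ zero.

*Example 2 (A constant factor).* Let $\Lambda=I/d$, let $\tau$ be fixed, and let $d/\log p\to\infty$. Near the threshold, $n\mu^2/d\to0$. By (2.3) and (2.5),
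$$2\mathcal I_1(a)\sim n\{\tau^2\mu^2+(\mu-a)_+^2\},\qquad 2\mathcal I_0(a)\sim n\mu^2\Big\{\tau^2+\frac1{1+na^2/d}\Big\}.$$
Suppose that a quarter of the average predictor variance is idiosyncratic, so that $\tau^2=1/3$. If $a=o(\mu)$, a profiled selector needs at least four times the optimal value of $n\mu^2$. When $\alpha$ does not depend on the loadings, this remains true over the larger range $a=o(\sqrt{d/n})$.

*Example 3 (A power of $n$).* Let $\Lambda=I/d$, $d\sim c\log p$, $\tau^2=\log^3n/n$, $\mu=1$, and $a=1/2$. The predictors are highly collinear, and the endogeneity is comparable to the signal. Here $\Delta^2=\log^3n=o(\log p)$, so every profiled selector has risk tending to one. On the other hand, $\psi_1(n\ell/d,n/(4d))\to\log(4\ell)$, and hence
$$\mathcal I_1(a)\sim\frac{c\log(4s)}{2s}\log p.$$
Consistent selection against $\kappa=1$ is therefore possible if $c>2s/\log(4s)$, and impossible if $c<2s/\log(4s)$. In the former case, a profiled selector would need coefficients larger by a factor of order at least $(\log p/\log^3n)^{1/2}$.

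## 5. CONCLUDING REMARKS

In the model studied here, the second term of (2.4) measures what FP gives up. It is negligible when the factors are few, or when the endogeneity is large enough to cancel a predictor. With many factors it can dominate the first term, and using it does not weaken the control of false selections.

Three questions remain open. First, our list examines order $p^s$ models, so it lacks the computational simplicity of marginal screening. We do not know whether a nearly linear time method attains the threshold. Second, Theorem 4 assumes $\Delta/\log n\to\infty$, while we have shown only that $\Delta\to\infty$ is necessary for protected selection. Third, we have not treated unequal idiosyncratic variances or a growing model size.

## APPENDIX

### Appendix A. Technical Conditions

The positive constants $s$, $\hbar$, $C_0$, and $C_1$ are fixed. All other quantities may depend on $n$.

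**(A1)** (*Dimensions and Scales*) Model (2.1) holds with $1\le d=o(n)$ and $n^\hbar\le\log p=o(n)$. Moreover, $n^{-C_0}\le\tau\le n^{C_0}$, $0<\sqrt s\,\mu\le n^{C_0}$, and $0\le a\le n^{C_0}$.

**(A2)** (*Gaussian Loadings*) The $\beta_j$ are independent $N(0,\Lambda)$ vectors, with $n^{C_0}\ge\lambda_1\ge\dots\ge\lambda_d\ge n^{-C_0}$.

**(A3)** (*Fixed Loadings*) $B$ is nonrandom, $\max_j\|\beta_j\|\le n^{C_1}$, and $\lambda_{\min}(B^\top B/p)\ge n^{-C_1}$.

Under (A1), every fixed power of $n$ is $p^{o(1)}$, and every fixed power of $\log n$ is $o(\log p)$. A matrix drawn under (A2) satisfies (A3) with $C_1=C_0+1$, with probability tending to one. This follows from a chi-square tail bound for the rows and Chebyshev's inequality for $B^\top B/p$. Throughout the proofs, $n$ is sufficiently large.

### Appendix B. Important Lemmas

**Lemma L1.** *(a) Formula (2.3) holds. Each $\psi_\kappa$ is nondecreasing in $P$, and is convex and nonincreasing in $N$.*

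*(b) For $0<c\le1$, we have $h_\kappa(c^2P,c^2N)\ge c^2h_\kappa(P,N)$, and likewise for $\psi_\kappa$.*

*(c) The function $\varphi(t)=\{\log(1+t_+^2)\}^{1/2}$ is nondecreasing and 1-Lipschitz, and $\varphi(ct)\ge c\varphi(t)$ for $0<c\le1$.*

*Proof.* (a) Monotonicity in $P$ is immediate, as are the claims for $\psi_0$. Let $\kappa=1$. For $P\le N$, take $x=\sqrt P$. For $P>N$, the derivative of the ratio in (2.2) has the sign of $x\sqrt P-(1+N)$. The minimizer is thus $\min\{\sqrt N,(1+N)/\sqrt P\}$, which gives (2.3).

Put $x=\sqrt N$ and $y=\sqrt P-x$. The middle case of (2.3) is $y>0$, $xy\le1$. There, $-\partial\psi_1/\partial N=y/\{x(1+y^2)\}$. Its logarithmic derivative in $x$ is $-1/x-1/y+2y/(1+y^2)\le-2+1<0$. In the last case, $-\partial\psi_1/\partial N=1/(1+N)$. The two expressions agree when $xy=1$, and the first vanishes when $y=0$. Hence $-\partial\psi_1/\partial N$ is nonnegative and nonincreasing.

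(b) Substitute $x=cx'$ in (2.2), and use $\log(1+c^2h)\ge c^2\log(1+h)$.

(c) The last inequality gives the scaling property. The Lipschitz bound follows by differentiation, using $\log(1+t^2)\ge t^2/(1+t^2)$. ∎

**Lemma L2.** *Assume (A1) and either (A2) or (A3). Let $\Sigma_\beta$ be $\Lambda$ in the first case and $B^\top B/p$ in the second. Put $\Omega=\tau^2I+\mathbb Z\Sigma_\beta\mathbb Z^\top$. There is a sequence $\epsilon_n\to0$ such that the event*
$$\mathcal G=\{\|\mathbb Z^\top\mathbb Z/n-I\|\le\epsilon_n,\ \|\widehat\Omega-\Omega\|\le p^{-1/5}\}$$
*has probability tending to one. On $\mathcal G$, we have $\hat d=d$ and $\|\widehat Q\mathbb Z\|\le p^{-1/11}$, where $\widehat Q=\sum_{k>d}\hat V_k\hat V_k^\top$.*

*Proof.* The first bound in $\mathcal G$ is the standard concentration of a Gaussian sample covariance when $d=o(n)$.

Given $\mathbb Z$, the mean of $\widehat\Omega$ is $\Omega$, and $E\|\widehat\Omega-\Omega\|_F^2\le n^{O(1)}/|\mathcal P|$. Under (A2), this is the variance bound for an average of conditionally independent terms. Under (A3), first condition on $\mathcal P$. Then note that the pilot average of $\beta_j\beta_j^\top$ has no larger variance than under sampling with replacement. Markov's inequality gives the second bound in $\mathcal G$.

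The last $n-d$ eigenvalues of $\Omega$ equal $\tau^2$, and the others exceed $\tau^2$ by at least $n^{-O(1)}$. Weyl's inequality gives $\hat d=d$ and $\|\widehat Q(\widehat\Omega-\tau^2I)\widehat Q\|\le p^{-1/5}$. Therefore
$$\lambda_{\min}(\Sigma_\beta)\|\widehat Q\mathbb Z\|^2\le\|\widehat Q(\Omega-\tau^2I)\widehat Q\|\le2p^{-1/5}.\qquad∎$$

**Lemma L3.** *Let $F$ be as in Section 3.1, and let $F_\gamma(dt)\propto e^{\gamma t}F(dt)$ be a probability measure. Suppose that $1\le D\le\frac12\min\{\sqrt{\nu-3},\gamma/\sqrt{\nu-3}\}$. For a Borel set $\mathcal A$ and $0<r\le1/2$, define $t_0$ by $F[t_0,1]=rF(\mathcal A)$. Then*
$$F_\gamma(\mathcal A\cap[-1,t_0))\le\{1+e\log(D/r)\}/D.$$

*Proof.* Let $g$ be the density of $F_\gamma$. Its mode $t_*$ solves $(\nu-3)t_*/(1-t_*^2)=\gamma$. Thus $t_*\ge\frac12\min\{1,\gamma/(\nu-3)\}$, so that $t_*\sqrt{\nu-3}\ge D$.

Put $w=(1-t_*^2)/\sqrt{\nu-3}$. On $[0,t_*]$,
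$$-(\log g)''(t)=(\nu-3)(1+t^2)/(1-t^2)^2\le2/w^2.$$
Hence $g\ge g(t_*)/e$ on an interval of length $\min(w,t_*)$. Since $\gamma w\ge D$ and $\gamma t_*\ge D^2\ge D$, we obtain $\sup g\le e\gamma/D$.

Let $t_1=t_0-\gamma^{-1}\log(D/r)$. Then $F_\gamma[t_1,t_0]\le e\log(D/r)/D$. If $F(\mathcal A)=0$ there is nothing to prove. Otherwise,
$$F_\gamma(\mathcal A\cap\{t\le t_1\})\le\frac{e^{\gamma t_1}F(\mathcal A)}{e^{\gamma t_0}F[t_0,1]}=\frac1D.\qquad∎$$

**Lemma L4.** *Let $k\ge\log^3n$ and $|\mathcal M|\le s$. Let $x_j$, $j\in\mathcal M$, be independent $N(0,\Sigma)$ vectors in $\mathbb R^k$, with $\|\Sigma-I\|\le1/n$. Let*
$$y=\sum_{j\in\mathcal M}\vartheta_jx_j+\zeta+g,$$
*where $g$ is centered Gaussian with covariance at most $I$, and is independent of the $x_j$ and $\zeta$ jointly. If $\kappa=0$, assume that $\zeta$ is nonrandom. Let $A\subsetneq\mathcal M$, $0<P\le\sum_{j\in\mathcal M\setminus A}\vartheta_j^2$, and $N=\|\zeta\|^2/k$. There is a sequence $c=c_n\to1$, with $c\le1$ and depending only on $s$, such that with probability $1-O(e^{-(\log n)^2/2})$, for all $f\in[0,1]$,*
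$$k\log\frac{\mathrm{RSS}(A)+f}{\mathrm{RSS}(\mathcal M)+f}\ge(1-o(1))\,k\,\psi_\kappa(P,N/c^2)-16\log^3n .$$
*Here RSS refers to regression of $y$ on the indicated $x_j$, and the $o(1)$ term is uniform.*

*Proof.* Put $z=\log n$ and $K=\mathcal M\setminus A$. Let $u$ be the residual of $\sum_{j\in K}\vartheta_jx_j$ after regression on $\{x_j:j\in A\}$, and let $\bar u=u/\|u\|$. Let $\Pi$ project onto the orthogonal complement of $u$ and $\{x_j:j\in A\}$. Then
$$\mathrm{RSS}(A)=(\bar u^\top y)^2+\|\Pi y\|^2,\qquad \mathrm{RSS}(\mathcal M)\le\|\Pi y\|^2.$$
The ratio in the lemma is therefore at least $1+T^2$, where $T=|\bar u^\top y|/(\|\Pi y\|^2+1)^{1/2}$.

Let $x=|\bar u^\top\zeta|/\sqrt k$, so that $x\le\sqrt N$ and $\|\Pi\zeta\|^2\le k(N-x^2)$. Note that $z/\sqrt k\le z^{-1/2}\to0$. Gaussian concentration gives, with the stated probability and for a suitable $c\to1$,
$$\|u\|\ge c\sqrt k\,\|\vartheta_K\|,\quad|\bar u^\top g|\le z,\quad|\zeta^\top\Pi g|\le z\|\Pi\zeta\|,\quad\|g\|\le\sqrt k+z.$$
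We have $\Pi y=\Pi(\zeta+g)$ and $2\|\Pi\zeta\|\le(\|\Pi\zeta\|^2+k)/\sqrt k$. After decreasing $c$ if necessary, it follows that $\|\Pi y\|^2+1\le k(1+N-x^2)/c^2$. Since $\bar u^\top y=\|u\|+\bar u^\top\zeta+\bar u^\top g$,
$$T\ge\frac{c\,(c\sqrt P-x)_+}{\sqrt{1+N-x^2}}-\frac z{\sqrt k}. \tag{B.1}$$

For $\kappa=1$, Lemma L1(b) bounds the first term below by $c^2h_1(P,N/c^2)^{1/2}$.

For $\kappa=0$, condition on $\{x_j:j\in A\}$. Then $u^\top\zeta$ is centered normal with variance at most $(1+1/n)\|\vartheta_K\|^2\|\zeta\|^2$. With the stated probability, $x\le2z\sqrt{N/k}$, and hence $x/\sqrt{1+N-x^2}\le3z/\sqrt k$.

In both cases, (B.1) gives $T\ge c^2h_\kappa(P,N/c^2)^{1/2}-4z/\sqrt k$. By Lemma L1(c),
$$\sqrt k\,\varphi(T)\ge c^2\{k\psi_\kappa(P,N/c^2)\}^{1/2}-4z.$$
Finally, use $(t-t')_+^2\ge(1-1/z)t^2-zt'^2$ for $t,t'\ge0$. ∎

### Appendix C. Proof of Theorem 1

Let $J$ be uniform on $\{1,\dots,p\}$, and take $\theta=\mu e_J$ and $\alpha=0$. Given $(\mathbb X,\mathbb Z)$, compare the law of $Q\mathbb Y$ with $N(0,Q)$. This bounds the conditional mutual information between $J$ and $Q\mathbb Y$ by $\mu^2E\|Q\mathbb X\|_F^2/(2p)$.

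By the Eckart–Young theorem, $\|Q\mathbb X\|_F^2\le\|Q(\mathbb Z)\mathbb X\|_F^2\le\|\widetilde{\mathbb X}\|_F^2$. The information is therefore at most $\Delta^2/2$, and Fano's inequality proves the theorem. ∎

### Appendix D. Proof of Theorem 2

We construct a prior, reduce the data to independent Gaussian coordinates, and bound the likelihood ratio.

*The 1st Step.* Choose $\ell$, $N_k$, and $x_k$ attaining the minima in $\mathcal I_\kappa((1-\eta)a)$. Put $P_k=n\ell\mu^2\lambda_k$. We may assume that $x_k\le\sqrt{P_k}$. In case (ii), by (2.5), we take these quantities equal across $k$.

Fewer than $\log n$ indices have $N_k>na^2/\log n$. Reset $N_k=x_k=0$ at these indices. In case (ii), this affects all indices or none. Put $w_k=N_k-x_k^2$ and $h_k=(\sqrt{P_k}-x_k)^2/(1+w_k)$. The reset adds $O(\log^2n)$ to $\sum_k\log(1+h_k)$, so
$$\ell\Delta^2+\sum_k\log(1+h_k)\le2(1-\eta+o(1))\,\ell\log p. \tag{D.1}$$

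Draw $\mathcal M_T$ uniformly among the sets of size $\ell$. In case (i), set its coefficients equal to $\mu$. In case (ii), choose coefficients $\pm\mu$ successively, so that each new term $\theta_j\beta_j$ has a nonpositive inner product with the sum of the earlier terms. This ensures that $\|B^\top\theta\|^2\le\ell\mu^2$. Let $v=\sqrt nB^\top\theta$ and $t_k=x_k/\sqrt{P_k}$, and set
$$\sqrt n\,\alpha_k=-t_kv_k+\xi_k,$$
where the $\xi_k\sim N(0,w_k)$ are independent of each other and of everything else.

In case (i), the $\sqrt n\,\alpha_k$ are independent $N(0,N_k)$ variables. In case (ii), $\sum_kt_k^2v_k^2\le\sum_kx_k^2$. In both cases, given $\mathcal M_T$, the variable $n\|\alpha\|^2$ has mean at most $(1-\eta)^2na^2$ and variance at most $4(na^2)^2/\log n$. Thus $P(\|\alpha\|>a)\to0$.

It suffices to show that the probability of success under this prior tends to zero. Indeed, replacing $\alpha$ by zero when $\|\alpha\|>a$ changes that probability by $o(1)$. We can then fix a value of $(\mathcal M_T,\xi)$ at which success is no more likely than on average. The resulting $\alpha$ is a function of $B$, and it is constant when $\kappa=0$.

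*The 2nd Step.* Reveal $B$, $\mathbb Z$, and $\widetilde{\mathbb X}$, which are independent of $\mathcal M_T$. Let $U=\sqrt n(\mathbb Z^\top\mathbb Z)^{-1}\mathbb Z^\top$. For some $c=c_n\to1$ with $c\le1$, the eigenvalues of $UU^\top$ lie in $[c,2]$ with probability tending to one. We work on this event.

The response is equivalent to the pair
$$U\mathbb Y=v+\sqrt n\,\alpha+U\widetilde{\mathbb X}\theta+U\varepsilon,\qquad Q(\mathbb Z)\mathbb Y=Q(\mathbb Z)\widetilde{\mathbb X}\theta+Q(\mathbb Z)\varepsilon,$$
whose noise terms are independent. Write $U\varepsilon$ as an $N(0,cI)$ vector plus an independent remainder, and reveal the remainder as well. Subtract it, and divide coordinate $k$ by $\sqrt{c+w_k}$.

Given $\mathcal M_T$ and the revealed variables, the resulting coordinates are independent $N(u_k+r_k,1)$ variables, where
$$u_k=\frac{(1-t_k)v_k}{\sqrt{c+w_k}},\qquad r_k=\frac{(U\widetilde{\mathbb X}\theta)_k}{\sqrt{c+w_k}}.$$
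Put $\tilde h_k=(\sqrt{P_k}-x_k)^2/(c+w_k)\le h_k/c$. Then (D.1) also holds with $\tilde h_k$ in place of $h_k$. In particular, $H=\sum_k\tilde h_k/(1+\tilde h_k)=O(\log p)$ and $\Delta^2=O(\log p)$.

In case (i), $\sum_ku_k^2/(1+\tilde h_k)$ has mean $H$ and variance at most $2H$. In case (ii), it is at most $H$. Also, $E\|r\|^2=O(d\Delta^2/n)=o(\log p)$. Hence
$$\sum_k\frac{(u_k+r_k)^2}{1+\tilde h_k}\le H+o_p(\log p),\qquad\|Q(\mathbb Z)\widetilde{\mathbb X}\theta\|^2\le\ell\Delta^2+o_p(\log p). \tag{D.2}$$

*The 3rd Step.* Define a reference law under which the standardized coordinates are independent $N(0,1+\tilde h_k)$ variables and, independently, $Q(\mathbb Z)\mathbb Y\sim N(0,Q(\mathbb Z))$. This law does not depend on $\mathcal M_T$. Let $L$ be the log likelihood ratio of the true conditional law to the reference law. Its conditional mean is
$$\frac12\sum_k\Big\{\log(1+\tilde h_k)+\frac{(u_k+r_k)^2-\tilde h_k}{1+\tilde h_k}\Big\}+\frac12\|Q(\mathbb Z)\widetilde{\mathbb X}\theta\|^2,$$
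and its conditional variance is
$$\sum_k\frac{(u_k+r_k)^2+\tilde h_k^2/2}{(1+\tilde h_k)^2}+\|Q(\mathbb Z)\widetilde{\mathbb X}\theta\|^2=O_p(\log p).$$
By (D.1) and (D.2), $L\le(1-\eta)\ell\log p+o_p(\log p)$.

Put $L_0=(1-\eta/2)\ell\log p$. On $\{L\le L_0\}$, change measure to the reference law and sum over the possible supports. This gives
$$P(\widehat{\mathcal M}=\mathcal M_T)\le o(1)+P(L>L_0)+e^{L_0}\Big/\binom p\ell\to0.\qquad∎$$

### Appendix E. Proof of Theorem 3

*The 1st Step.* We find the conditional law of $\rho$. For a sufficiently large constant $C_2$, we have $\max_j\|\mathbb X_j\|\le n^{C_2}$ with probability tending to one. Let
$$\mathcal G_j=\mathcal G\cap\{j\notin\mathcal P,\ \|\mathbb X_j\|\le n^{C_2}\}.$$
Fix $\mathcal M$ and $j\in\mathcal M$. Condition on $\mathbb Z$, $\mathcal P$, $\mathbb Y$, all columns other than $\mathbb X_j$, and any randomization used by the list. For $j\notin\mathcal P$, these determine $\mathcal S$. Condition also on $\mathbb X_j-x$, $\|x\|$, and $v$. The event $\mathcal G_j$ and the weight $q(j,\mathcal M)$ are now determined, and only $\rho$ remains random.

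The joint density of $(\mathbb X_j,\mathbb Y)$, given $\mathbb Z$ and the other columns, is proportional to
$$\exp\{-\|\mathbb X_j-\mathbb Z\beta_j\|^2/(2\tau^2)-\|\mathbb Y-\mathbb X\theta-\mathbb Z\alpha\|^2/2\}.$$
Suppose that $\theta_j=0$ or $\mathcal M=\mathcal M_T$. By polar coordinates in $\mathcal S$, the conditional density of $\rho$ relative to $F$ is proportional to
$$\exp\{\gamma\rho+x^\top\mathbb Z(\beta_j/\tau^2-\theta_j\alpha)\},\qquad\gamma=\theta_j\|x\|\|y\|.$$
On $\mathcal G_j$ we have $x=\widehat Qx$. By Lemma L2, the second term in the exponent is at most $\iota=p^{-1/12}$ in absolute value. This uses the bounds on $\theta$ and $\alpha$ only when $\theta_j\ne0$. Thus, on $\mathcal G_j$, the conditional law of $\rho$ lies between $e^{-2\iota}F_\gamma$ and $e^{2\iota}F_\gamma$.

*The 2nd Step.* If $\theta_j=0$, then $F_\gamma=F$, under which $\pi(j,\mathcal M)$ is uniform. Using each density bound once,
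$$P\{\mathcal G_j,\ \pi(j,\mathcal M)\le\delta q(j,\mathcal M)\}\le e^{2\iota}\delta\,E\{1_{\mathcal G_j}q(j,\mathcal M)\}\le e^{4\iota}\delta\,E\frac{1\{\mathcal M\in\mathcal C\}}{m(\mathcal C)}.$$
Sum over all $\mathcal M$ and all $j\in\mathcal M\setminus\mathcal M_T$. By the definition of $m(\mathcal C)$, the sum is at most $e^{4\iota}\delta$. Adding $P(\mathcal G^c)+P(\max_j\|\mathbb X_j\|>n^{C_2})=o(1)$ proves (i).

*The 3rd Step.* Let $\mathcal M=\mathcal M_T$ and $j\in\mathcal M_T$. The pilot meets $\mathcal M_T$ with probability $O(p^{-1/2})$. By symmetry, assume that $\theta_j>0$.

On $\mathcal G$ we have $\nu\sim n$. Both $\widetilde{\mathbb X}_j$ and $\varepsilon$ are independent of $\mathcal S$ when $j\notin\mathcal P$. Therefore $\|x\|\ge\tau\sqrt n/2$ and $\|y\|\ge\sqrt n/2$ with probability tending to one. In that case $\gamma\ge\Delta\sqrt n/4$, and Lemma L3 applies with $D=\Delta_*/8$.

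Take $\mathcal A=\{t:\mathcal M_T\in\mathcal C_t,\ m(\mathcal C_t)\le\bar m\}$ and $r=\delta/(2\bar m)$. Then $t_0\ge0$. If $\rho\ge t_0$, we have
$$\pi(j,\mathcal M_T)\le2rF(\mathcal A)\le\delta q(j,\mathcal M_T).$$
So $j$ can be missed on $\{\rho\in\mathcal A\}$ only if $\rho<t_0$. By Lemma L3, this has conditional probability $O\{\Delta_*^{-1}\log(\bar m\Delta_*/\delta)\}=o(1)$. A union bound over at most $s$ predictors proves (ii). ∎

### Appendix F. Proof of Theorem 4

We show that the list is short for every response, that it contains the true model, and that calibration then recovers this model.

In the first two steps, condition on $\mathbb Z$, $\mathcal P$, and the pilot columns. Assume that $\mathcal G$ holds with $\Sigma_\beta=\Lambda$, and that $\mathcal P\cap\mathcal M_T=\emptyset$. There are then $O(\log^2n)$ bands. The other columns are independent $N(0,\Omega)$ vectors. Let $W$ stack the matrices $W_b$. Then
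$$\|W\Omega W^\top-I\|\le\|\widehat\Omega-\Omega\|/\hat\omega_n\le p^{-1/6}. \tag{F.1}$$
For $A\subsetneq\mathcal M$, put
$$G(A,\mathcal M)=\frac12\sum_b(k_b-s-1)\log\frac{R_b(A)}{R_b(\mathcal M)}.$$
The inequality $\mathrm{BIC}(\mathcal M)<\mathrm{BIC}(A)$ is equivalent to $G(A,\mathcal M)>|\mathcal M\setminus A|(\log p+\log^4n)$.

*The 1st Step.* First replace the response by a fixed vector with a nonzero component in every band. Condition on the columns in $A$, and put $J=\mathcal M\setminus A$.

By (F.1), the density of each $W\mathbb X_j$ is at most twice that of $N(0,(1+p^{-1/6})I)$. Under this spherical law, the ratios $\mathrm{RSS}_b(\mathcal M)/\mathrm{RSS}_b(A)$ are independent across bands. They have beta distributions with parameters $(k_b-|\mathcal M|)/2$ and $|J|/2$. Also, $R_b(A)/R_b(\mathcal M)\le\mathrm{RSS}_b(A)/\mathrm{RSS}_b(\mathcal M)$. Writing $\mathrm{Be}$ for the beta function, we get
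$$Ee^{G(A,\mathcal M)}\le2^s\prod_b\frac{\mathrm{Be}\{(s+1-|\mathcal M|)/2,\ |J|/2\}}{\mathrm{Be}\{(k_b-|\mathcal M|)/2,\ |J|/2\}}\le e^{O(\log^3n)}, \tag{F.2}$$
because each factor is $O(n^{s/2})$.

The function $G$ depends on the response only through the unit vectors $W_b\mathbb Y/\|W_b\mathbb Y\|$. Cover each unit sphere by a $p^{-3}$-net. The product net has at most $(3p^3)^n$ points. Passing to a nearest net point changes each normalized RSS by at most $2p^{-3}$. Each normalized $R_b$ is at least $1/p$, so $G$ changes by at most one.

Suppose that, for some response, the models in $\mathcal C$ involve more than $sn^2$ predictors. We can then choose $\mathcal M_1,\dots,\mathcal M_{n^2}\in\mathcal C$ so that every $J_i=\mathcal M_i\setminus\bigcup_{i'<i}\mathcal M_{i'}$ is nonempty. At some net point,
$$G(\mathcal M_i\setminus J_i,\mathcal M_i)>|J_i|(\log p+\log^4n)-1\quad\text{for all }i.$$
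Fix the net point and the sequence of models, and reveal the new columns successively. By (F.2), the $i$th inequality has conditional probability at most $p^{-|J_i|}\exp\{-\log^4n+O(\log^3n)\}$.

Given the earlier models and $|J_i|$, there are at most $p^{|J_i|}(sn^2+1)^s$ choices of $\mathcal M_i$. The total probability is therefore at most
$$(3p^3)^n\exp(-n^2\log^4n/2)\to0.$$
Thus, with probability tending to one, $m(\mathcal C)\le\bar m=s(sn^2+1)^s$ simultaneously for all responses.

*The 2nd Step.* Fix $A\subsetneq\mathcal M_T$, and let $\ell=|\mathcal M_T\setminus A|$. Let $\omega_b$ be the smallest $\hat\omega_k$ in band $b$. Apply Lemma L4 in each band, with
$$y=\sqrt{\omega_b}\,W_b\mathbb Y,\quad x_j=W_b\mathbb X_j,\quad\zeta=\sqrt{\omega_b}\,W_b\mathbb Z\alpha,\quad g=\sqrt{\omega_b}\,W_b\varepsilon.$$
Its assumptions hold by (F.1), and because $\varepsilon$ is independent of $(B,\mathbb Z,\widetilde{\mathbb X},\mathcal P)$. When $\kappa=0$, the vector $\zeta$ is fixed by the conditioning. The additive term is $f=\|y\|^2/p\le\|\mathbb Y\|^2/p$, which is at most one with probability tending to one.

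Write $N_b=\|\zeta\|^2/k_b$. With probability tending to one,
$$2G(A,\mathcal M_T)\ge(1-o(1))\sum_bk_b\,\psi_\kappa(\ell\mu^2\omega_b,N_b/c^2)-O(\log^5n). \tag{F.3}$$
By monotonicity in $N$, we may decrease $c$ as needed, provided that $c\to1$.

Consider first the bands $b\ne0$. Since the bands span orthogonal subspaces,
$$\sum_bk_bN_b\le\|\mathbb Z\alpha\|^2\le(1+\epsilon_n)na^2.$$
The $k$th eigenvalue of $\mathbb Z\Lambda\mathbb Z^\top$ is at least $(1-\epsilon_n)n\lambda_k$. Eigenvalues within a band differ by a factor of at most $e^{1/\log n}$. Hence $\omega_b\ge c^2n\lambda_k$ for every $k$ in band $b$, and Lemma L1 gives
$$\psi_\kappa(\ell\mu^2\omega_b,N_b/c^2)\ge c^2\psi_\kappa(n\ell\mu^2\lambda_k,N_b/c^4).$$
Assign the value $N_b/c^4$ to each index in a retained band, and zero to each discarded index. This allocation is feasible for $\Psi_\kappa(\ell,(1+\eta)a)$. There are $O(\log^5n)$ discarded indices, and each contributes $O(\log n)$. Therefore
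$$\sum_{b\ne0}k_b\,\psi_\kappa(\ell\mu^2\omega_b,N_b/c^2)\ge c^2\Psi_\kappa(\ell,(1+\eta)a)-O(\log^6n). \tag{F.4}$$

In band $0$, Lemma L2 gives $k_0=n-d$, $\omega_0\ge c^2\tau^2$, and $N_0/c^2\le1/n$. Use $h_\kappa(P,N)\ge(\sqrt P-\sqrt N)_+^2/(1+N)$ and Lemma L1(c). The contribution of this band to the sum in (F.3) is at least
$$(1-o(1))\,n\log(1+\ell\Delta^2/n)-O(\log n)\ge(1-o(1))\,\ell\min(\Delta^2,4\log p)-O(\log n), \tag{F.5}$$
because $\log p=o(n)$.

Combining (F.3)–(F.5) with the assumption on $\mathcal I_\kappa$, we obtain
$$G(A,\mathcal M_T)\ge(1+\eta-o(1))\,\ell\log p>\ell(\log p+\log^4n).$$
There are fewer than $2^s$ choices of $A$. Thus $P(\mathcal M_T\in\mathcal C)\to1$, uniformly over the admissible $\theta$ and $\alpha$.

*The 3rd Step.* Now condition only on $B$, which fixes $\alpha$. With probability tending to one, $B$ satisfies (A3). For $\delta=1/n$ and the bound $\bar m$ above, we have $\log(\bar m/\delta)=O(\log n)=o(\Delta_*)$.

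Theorem 3(i) shows that $\widehat{\mathcal M}^*\subset\mathcal M_T$ with probability tending to one. Theorem 3(ii), averaged over $B$ and combined with the first two steps, gives the reverse inclusion. All bounds are uniform, so $\mathcal R_\kappa(\widehat{\mathcal M}^*)\to0$. ∎
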